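# A quadratic depth threshold for representation learning in critical deep Gaussian processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide deep Gaussian process (DGP) learns representations if its labels are copied $N$ times, with $N$ proportional to the width. At fixed depth, its posterior is then described by a deep kernel machine (DKM). We ask how deep the model can be before representation learning stops. We consider a fixed training set and a smooth isotropic kernel at the edge of chaos, such as the standard squared exponential, with no shaping or skip connections. Under the prior, this model sends all inputs to one point as the depth grows. We show that the DKM nonetheless has an infinite-depth limit, in which its KL terms merge into one regulariser that does not depend on the inputs. We then prove a large deviation principle for the top-layer representation as depth and width diverge together. Finite width adds a single term to the objective: a fixed charge for keeping any inputs apart. If the infinite-depth DKM improves on the collapsed representation by $\Delta>0$, a DGP of width $\nu N$ therefore has a sharp transition at depth $4\nu\Delta N^2$. Below this depth it learns the DKM representation, and above it the representation collapses. Finally, we show that every infinite-depth optimum exactly merges inputs with equal labels. These results concern the training inputs, and we make no claim about generalisation.

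## 1 Introduction

Depth and width pull deep Bayesian models in opposite directions. Width makes each layer nearly deterministic, while depth accumulates both the nonlinearity and the remaining noise. Even at the edge of chaos, a fixed nonlinearity eventually makes all inputs look alike. Theories of very deep models therefore usually weaken the nonlinearity as the depth grows, which is known as shaping, and keep the depth at most proportional to the width (Martens et al., 2021; Li et al., 2022; Hanin & Jiang, 2026).

These choices are motivated by the prior, and they need not be necessary when the posterior is far from the prior. The Bayesian representation learning limit of Yang et al. (2023) is such a setting. There, copying the labels makes the likelihood strong enough to move every Gram matrix, and the posterior concentrates on the maximisers of the DKM objective. That analysis holds the depth fixed, and its Appendix J suggests shaping as the route to infinite depth.

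Here we leave the kernel unshaped and ask for how many layers the labels can hold off collapse. For smooth critical kernels and a fixed dataset, we find that the nonlinearity can be resisted at a bounded total cost, however deep the model is. The noise from finite width is what eventually stops learning, and it does so only when the depth is of order the *square* of the width.

## 2 Contributions

All results assume a fixed set of distinct inputs, equal hidden widths, a regression likelihood with positive noise, and a kernel from the class defined in Sec. 4.

- We show that the critical DKM has an infinite-depth limit with an input-independent regulariser $V$. The limit learns a non-trivial representation exactly when the width ratio $\nu$ is below a threshold (Sec. 4.2).
- We prove a large deviation principle for the DGP as width and depth diverge at arbitrary relative rates, with kernel gain tending to one outside a thin window. The rate is $V$ plus an explicit constant, which is charged to every representation except the collapsed one (Sec. 4.3).
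- We deduce a first-order transition at depth $4\nu\Delta N^2$, and show that a correction to the gain of order $1/\text{width}$ removes it (Sec. 4.4).
- We show that infinite-depth optima exhibit exact neural collapse, and evaluate the critical depth for labels drawn from a fixed finite set (Sec. 4.5).

## 3 Related work

Four lines of work are close to ours.

First, there are variational descriptions of Bayesian representation learning (Yang et al., 2023; Fischer et al., 2024; Lauditi et al., 2025), and rigorous large deviation principles for wide networks and their posteriors (Macci et al., 2024; Vogel, 2024; Andreis et al., 2025; Papagiannouli et al., 2026). These take the width to infinity at fixed depth. Our regulariser is a quasi-potential in the sense of Freidlin & Wentzell (1984). However, their theory does not apply directly, because the noise here vanishes at the collapsed state, which is only marginally stable.

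Second, there are joint limits in which the depth is at most proportional to the width. These cover Bayesian inference in linear and shaped networks (Hanin & Zlokapa, 2023; Hanin & Jiang, 2026) and the prior of unshaped networks (Li & Nica, 2024). We treat the posterior of an unshaped model, at depths that can be far larger.

Third, there is work on the degeneracy of deep priors (Duvenaud et al., 2014; Schoenholz et al., 2017; Dunlop et al., 2018). We borrow from the DGP part of this literature the fact that the distance between two inputs is a Markov chain. Kozdoba & Mannor (2026) find the sharp threshold for collapse of the prior at fixed width, and our parameter $\gamma$ is the large-width form of the exponent behind that threshold. Finite-width corrections to the critical gain appear in Sussillo & Abbott (2014) and Caesar (2026). Our question is how unlikely it is to avoid collapse, and whether the data can pay for it.

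Fourth, neural collapse (Papyan et al., 2020) is often studied by treating top-layer features as free variables (Mixon et al., 2020). It has been linked to depth in regularised ResNets (Súkeník et al., 2025) and in Bayesian linear networks (Gawade et al., 2026). Our limit is a free-feature model derived from a nonlinear Bayesian one. Our lower bound passes the data through a single direction, which echoes the bottlenecks of Jacot (2023).

## 4 Results

We fix $P\ge2$ distinct inputs with Gram matrix $G_0$, and labels $Y$ with rows $y_1,\dots,y_P$. The DGP has $L$ hidden layers of width $W=\nu N$. The columns of $F_\ell\in\mathbb R^{P\times W}$ are independent $\mathcal N(0,K(G_{\ell-1}))$, and $G_\ell=F_\ell F_\ell^T/W$. The kernel is

$$K_{ij}(G)=\chi\,k(R_{ij}(G)),\qquad R_{ij}(G)=G_{ii}-2G_{ij}+G_{jj},\qquad k(r)=\int e^{-\lambda r/2}\mu(d\lambda).$$

Here $\mu$ is a finite measure on $(0,\infty)$ with $\int\lambda\,d\mu=1$ and $\int\lambda^2d\mu<\infty$. This class includes the squared exponential and rational quadratic kernels.

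On average, one layer maps a squared distance $r$ to $\chi\psi(r)$, where

$$\psi(r)=2(k(0)-k(r)),\qquad \psi'(0)=1 .$$

We call $\chi$ the gain, and $\chi=1$ is the edge of chaos. In particular, the standard kernel $e^{-r/2}$ is critical.

Each column of $Y$ is modelled as $\mathcal N(0,K(G_L)+\sigma^2I)$ with $\sigma>0$. Following Yang et al. (2023), we observe $N$ copies of $Y$, so the likelihood is $\mathrm P(Y|G_L)^N$. Writing $D(A\|B)$ for the KL divergence from $\mathcal N(0,A)$ to $\mathcal N(0,B)$, their DKM objective is

$$\mathcal L(G_1,\dots,G_L)=\log \mathrm P(Y|G_L)-\nu\sum_{\ell=1}^L D(G_\ell\|K(G_{\ell-1})).$$

### 4.1 The model depends only on centred Gram matrices

Let $n=P-1$, and let the columns of $Q\in\mathbb R^{P\times n}$ be an orthonormal basis of $\mathbf 1^\perp$. The centred Gram matrix is $M=2Q^TGQ$. It determines the distances through

$$R_{ij}(M)=v_{ij}^TMv_{ij},\qquad v_{ij}=Q^T(e_i-e_j)/\sqrt2,\qquad |v_{ij}|=1 .$$

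Thus $M=0$ is the collapsed representation. Let $\Phi(M)$ be the centred kernel matrix at $\chi=1$, so that $R_{ij}(\Phi(M))=\psi(R_{ij}(M))$. It is positive definite whenever all the distances are positive. Under the prior,

$$M_\ell=\Phi(M_{\ell-1})^{1/2}\,U_\ell\,\Phi(M_{\ell-1})^{1/2},\tag{1}$$

where the $U_\ell$ are independent $\mathrm{Wishart}(\chi I/W,W)$ matrices.

We write $H(M)=\log \mathrm P(Y|M)$ for the log-likelihood at $\chi=1$. It is bounded and continuous.

The DKM at $\chi=1$ reduces in the same way. By the chain rule for the KL divergence, minimising over the uncentred part of $G_\ell$ leaves

$$D(M_\ell\|\Phi(M_{\ell-1}))=J(U_\ell),\qquad J(U)=\tfrac12(\operatorname{Tr}U-n-\log\det U).$$

So the DKM maximises $H(M)-\nu I_L(M)$. Here $I_L(M)$ is the least value of $\sum_\ell J(U_\ell)$ over choices of $U_1,\dots,U_L$ for which Eq. (1) leads from the inputs to $M_L=M$.

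### 4.2 The critical DKM has an infinite-depth limit

We define the limiting regulariser using solutions of Eq. (1) with an infinite past:

$$V(M)=\inf\Big\{\sum_{t\le0}J(U_t)\;:\;\text{Eq. (1) holds for all }t\le0,\ M_0=M\Big\}.$$

The inputs do not appear in this definition. The gain in the objective over the collapsed representation is

$$\Delta=\max_M\,[H(M)-\nu V(M)]-H(0)\ \ge 0 .$$

**Theorem 1.** *Let $\chi=1$.*

1. *For every $M\succ0$, we have $I_L(M)\to V(M)<\infty$ as $L\to\infty$.*
2. *The maximum of $\mathcal L$ converges to $H(0)+\Delta$. The centred top layers of its maximisers are bounded, and all their limit points maximise $H-\nu V$.*
3. *There is $\nu_c\in[0,\infty)$ such that $\Delta>0$ exactly when $\nu<\nu_c$. Moreover, $\nu_c>0$ exactly when $H(M)>H(0)$ for some $M$.*

The last condition holds for any non-constant labels if $\sigma$ is small enough. The proof is in Appendix B.

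The limit is finite for a simple reason. At distance scale $r$, the nonlinearity shrinks distances by a relative amount of order $r$, and undoing this costs order $r^2$. A representation that has scale $1/t$ at $t$ layers below the top therefore pays a convergent sum, $\sum_t t^{-2}$. In contrast, the infinite-width model without label copying follows $U_\ell=I$ and collapses.

### 4.3 Finite width adds one term to the objective

We now let the width and depth grow together. At small distances, $\log R_{ij}$ is a random walk whose downward drift per layer is approximately

$$\gamma=\frac1W-\log\chi .$$

Write $\gamma_+=\max(\gamma,0)$. We assume that, as $N\to\infty$,

$$L\to\infty,\qquad\chi\to1,\qquad|\gamma|\ge c_0/W,\qquad \tfrac14L\gamma_+^2\to\tau\in[0,\infty],\tag{2}$$

for some constant $c_0>0$. The third condition excludes only the window $\chi=1+1/W+o(1/W)$. For $\chi=1$, we have $\tau=\lim L/(4W^2)$.

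**Theorem 2.** *Under (2), the prior law of $M_L$ satisfies a large deviation principle with speed $W$ and good rate function*

$$V(M)+\tau\,\mathbb 1\{M\ne0\}.$$

*The posterior of $M_L$ concentrates on the maximisers of*

$$H(M)-\nu V(M)-\nu\tau\,\mathbb 1\{M\neq0\},\tag{3}$$

*and $N^{-1}$ times the log marginal likelihood converges to $H(0)+(\Delta-\nu\tau)_+$.*

The proof is in Appendix C. The size of the new term can be guessed from one pair of inputs. The random walk has variance about $2/W$ per step, so cancelling its drift costs $\gamma^2W/4$ nats per layer, or $W\tau$ nats in total.

The less obvious part is that one pair accounts for the whole cost. The charge does not depend on the kernel, the number of datapoints, or the rank of $M$. Cancelling the drift in all $n$ directions would cost at least $n$ times as much. Instead, it suffices to keep one direction alive through most of the network. The nonlinearity can then rebuild the other directions at negligible cost.

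### 4.4 Representation learning stops at a depth quadratic in the width

Comparing $M=0$ with $M\neq0$ in Eq. (3) gives the following.

**Corollary 3.** *Let $\nu<\nu_c$ and $L\to\infty$.*

1. *Let $\chi=1$ and $L/N^2\to t\in[0,\infty]$. If $t<4\nu\Delta$, the posterior concentrates on the maximisers of $H-\nu V$, all of which are non-zero. If $t>4\nu\Delta$, it concentrates on $M=0$.*
2. *Let $\chi=1+g/W$ with $g$ fixed. If $g<1$, the same holds with threshold $4\nu\Delta/(1-g)^2$. If $g>1$, the posterior concentrates on the maximisers of $H-\nu V$ however fast $L$ grows.*

The transition is first order. The limiting set of representations does not change as $t$ approaches the threshold, and then it jumps to zero. In particular, nothing happens to the limiting top-layer posterior when the depth passes the width.

### 4.5 Infinite-depth optima exhibit exact neural collapse

At finite depth, the KL terms force $G_L$ to be positive definite, so distinct inputs never share a representation. This barrier disappears in the limit.

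**Theorem 4.** *Every maximiser $M$ of $H-\nu V$ has $R_{ij}(M)=0$ whenever $y_i=y_j$. If the labels take values in a fixed finite set and have mean $\bar y$, then*

$$\Delta=\frac1{2\sigma^2}\sum_{i=1}^P|y_i-\bar y|^2+O(\log P),$$

*and at every maximiser the posterior mean has total squared training error $O(\log P)$. The constants depend only on $k,\sigma,\nu$ and the label set.*

The proof is in Appendix D. When $\Delta>0$ and $\chi=1$, the critical depth for such labels is therefore

$$L_*=\frac{2\nu}{\sigma^2}\Big(\sum_i|y_i-\bar y|^2+O(\log P)\Big)N^2,$$

where $N\to\infty$ is taken before $P$ grows.

## 5 Conclusion

For smooth critical isotropic kernels, we found the joint depth and width limit of a DGP with copied labels. The nonlinearity contributes the regulariser $V$, and finite width contributes one fixed charge for avoiding collapse. When the infinite-depth DKM learns a representation, the DGP does so up to an explicit depth quadratic in its width.

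Because $V$ does not depend on the inputs, $\Delta$ is unchanged when the labels are shuffled. Our threshold is therefore a limit on fitting, and our results do not determine predictions at new inputs. That question remains open, as do growing datasets and the extension to neural networks with pointwise nonlinearities.

## Appendix A. Paths and their costs

Throughout, $C$ and $c$ are positive constants that may change from line to line, and $\|\cdot\|$ is the operator norm. Maxima and minima of $R_{ij}$ are over $i\neq j$, and $r(M)=\max R_{ij}(M)$. The numbers $R_{ij}(A)$ determine a symmetric matrix $A$ linearly, so $\|A\|\le C\max|R_{ij}(A)|$.

The function $\psi$ is increasing, concave and bounded. The function $1/\psi(r)-1/r$ is positive and continuous. It tends to $a_0=\frac14\int\lambda^2d\mu$ at zero and to $1/(2k(0))$ at infinity. Hence there are $a,b>0$ with

$$\frac r{1+ar}\le\psi(r)\le\frac r{1+br},\qquad\text{and so}\qquad\|\Phi(M)-M\|\le C\|M\|^2.\tag{4}$$

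The compact set $\mathcal S=\{S\succeq0:r(S)\le2k(0)\}$ contains the range of $\Phi$. A *path* from $S_0\in\mathcal S$ is a sequence

$$M_t=S_{t-1}^{1/2}U_tS_{t-1}^{1/2},\qquad S_t=\Phi(M_t),$$

and its *cost* is $\sum_tJ(U_t)$. We set $J=\infty$ on singular matrices. Let $V_T(M)$ be the least cost of a $T$-step path ending at $M$, with $S_0\in\mathcal S$ unrestricted.

### A.1 Paths of finite cost start from collapse

**Lemma 5.**

1. *$V_T$ increases to $V$, and the infimum defining $V$ is attained when finite. The level sets of $V_T$ and $V$ are compact, and $\inf_FV_T\to\inf_FV$ for every closed $F$.*
2. *Every path with an infinite past and finite cost has $\sum_t\|M_t\|^2<\infty$.*
3. *$V(0)=0$, $V(M)\ge c\,\psi(r(M))$, and $V(M)<\infty$ for $M\succ0$.*

*Proof.* The level sets of $V_T$ are continuous images of the compact sets $\mathcal S\times\{\sum J(U_t)\le x\}$. Discarding initial steps gives $V_T\le V_{T+1}\le V$.

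Suppose $\sup_TV_T(M)<\infty$, and index optimal $T$-step paths so that they end at time $0$. All their $S_t$ and $U_t$ lie in fixed compact sets. A diagonal subsequence therefore converges to a path with an infinite past, whose cost is at most $\sup_TV_T(M)$ by Fatou's lemma. So $V=\sup_TV_T$, and the infimum is attained. The rest of part 1 follows because the level sets are nested and compact.

Next, fix a pair of inputs and put $s_t=R_{ij}(S_t)$. Then $s_t=\psi(w_ts_{t-1})$, where $w_t$ is a Rayleigh quotient of $U_t$. With $\jmath(w)=\frac12(w-1-\log w)$, convexity gives $\jmath(w_t)\le J(U_t)$. Eq. (4) gives $s_t+bs_t^2\le w_ts_{t-1}$.

For $0\le x\le\frac14$, maximising over $w$ gives

$$(w-1)x-\jmath(w)\le-x-\tfrac12\log(1-2x)\le2x^2 .$$

Take $x=\alpha s_{t-1}$, where $\alpha=\min\{b/4,\,1/(8k(0))\}$. This yields

$$\alpha(s_t-s_{t-1}+bs_t^2)\le J(U_t)+\tfrac12\alpha b\,s_{t-1}^2 .$$

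Summing, and using that $s_t$ is bounded,

$$s_0+\sum_{-T<t\le0}s_t^2\le C\Big(s_{-T}+\sum_{t\le 0}J(U_t)\Big).$$

So $\sum s_t^2<\infty$ on a path of finite cost. Part 2 follows from $\|M_t\|\le\|U_t\|\|S_{t-1}\|$. In particular $s_{-T}\to0$, and the same inequality gives the lower bound in part 3.

The zero path shows that $V(0)=0$. For $M\succ0$, take $M_{-t}=I/t$ for $t\ge1$. Since $\Phi(zI)=\psi(z)I$, we have $U_{-t}=(1+O(1/t))I$, and the cost is finite. ∎

### A.2 Any distinct inputs can join an optimal path

The states of an optimal path may be singular, so we cannot simply jump onto it. We instead follow it with a small isotropic component added.

**Lemma 6.** *Let $V(M)<\infty$ and $\delta,c_1>0$. There is $T_0$ with the following property. For every $T\ge T_0$ and every $S_0\in\mathcal S$ with $\min R_{ij}(S_0)\ge c_1$, some $T$-step path from $S_0$ has cost at most $V(M)+\delta$ and ends at $M+z'I$, with $0<z'\le\delta$.*

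*Proof.* Let $(X_t,U_t)_{t\le0}$ be an optimal path to $M$. For $z\le1$ and an integer $T'$, put

$$z_{-T'}=z,\qquad z_{t+1}=\psi(z_t),\qquad \tilde X_t=X_t+z_tI .$$

Eq. (4) gives $z_{t+1}+bz_{t+1}^2\le z_t$, so $\sum z_t^2\le Cz$.

*Cost of following $\tilde X$.* Put $A_t=\Phi(X_t)+z_{t+1}I$. The Gaussians with covariances $\tilde X_{t+1}$ and $A_t$ are the images of $\mathcal N(0,U_{t+1})$ and $\mathcal N(0,I)$ under the same noisy linear map. Data processing therefore gives

$$d_t:=D(\tilde X_{t+1}\|A_t)\le J(U_{t+1}).$$

We now compare $A_t$ with $\Phi(\tilde X_t)$. Let $\Phi_\lambda$ be the centred kernel map of $e^{-\lambda r/2}$, so that $\Phi=\int\Phi_\lambda\,d\mu$. Comparing distances shows that

$$\Phi_\lambda(X+zI)=e^{-\lambda z/2}\Phi_\lambda(X)+2(1-e^{-\lambda z/2})I .$$

Hence

$$A_t-\Phi(\tilde X_t)=\int(1-e^{-\lambda z_t/2})\,\Phi_\lambda(X_t)\,\mu(d\lambda).$$

Split this integral at $\lambda_0$, and let $\eta=\int_{\lambda>\lambda_0}\lambda^2d\mu$. Using $0\preceq\Phi_\lambda(X)\preceq C\lambda\|X\|I$ and $z_t\le Cz_{t+1}$, we obtain

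$$(1-\epsilon_t)A_t\preceq\Phi(\tilde X_t)\preceq A_t,\qquad\epsilon_t=\lambda_0z_t+C\eta\|X_t\| .$$

By Lemma 5, $\sum\epsilon_t^2\le C(\lambda_0^2z+\eta^2)$. This is as small as we wish, uniformly in $T'$, if we take $\lambda_0$ large and then $z$ small.

For positive definite $X$ and $B$, we have the identity

$$D(X\|B)=D(X\|I)+D(I\|B)+\tfrac12\operatorname{Tr}[(B^{-1}-I)(X-I)].$$

Also, $\|X-I\|\le C\sqrt{D(X\|I)}$ when $D(X\|I)\le V(M)$. Applying these after whitening by $A_t$ gives

$$D(\tilde X_{t+1}\|\Phi(\tilde X_t))\le d_t+C(\epsilon_t\sqrt{d_t}+\epsilon_t^2).$$

By Cauchy–Schwarz, the path $\tilde X$ costs at most $V(M)+\delta/2$ for all small $z$ and all $T'$.

*Cost of reaching $\tilde X$.* From $S_0$, take $t_0$ free steps with $U=I$. Since $1/\psi(r)-1/r\to a_0$, the iterates of $\psi$ satisfy $a_0t\,\psi^{\circ t}(r)\to1$. By monotonicity, this is uniform over $r\in[c_1,2k(0)]$. So with $z=1/(a_0t_0)$, the matrix $S_{t_0}/z$ tends to $I$ uniformly in $S_0$.

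Fix a large $t_0$. Since $X_{-T'}\to0$, the single step from $S_{t_0}$ to $X_{-T'}+zI$ costs at most $\delta/2$ for all large $T'$. The full path has $t_0+1+T'$ steps and ends at $M+z_0I$, with $z_0\le z$. ∎

## Appendix B. The infinite-depth DKM

Here we prove Theorem 1.

*Part 1.* We have $I_L\ge V_L$, and $V_L\uparrow V$. For the other direction, apply Lemma 6 from the centred input kernel, and replace the endpoint $M+z'I$ by $M$. This raises the cost by at most $\frac12\log\det(I+\delta M^{-1})$, which vanishes as $\delta\to0$.

*Part 2.* Lemma 6 and the continuity of $H$ give

$$\liminf_L\max\mathcal L\ge\max(H-\nu V).$$

Let $M_L^*$ maximise $H-\nu I_L$. Then $V_1(M^*_L)\le I_L(M_L^*)$ is bounded, so the $M^*_L$ lie in a compact set. Along any subsequence converging to some $M$, lower semicontinuity gives $\limsup\max\mathcal L\le H(M)-\nu V_T(M)$ for every $T$. Letting $T\to\infty$ proves both claims.

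*Part 3.* Because $\sigma>0$, the log-likelihood is Lipschitz in the kernel matrix on bounded sets. Lemma 5 then gives

$$|H(M)-H(0)|\le C\psi(r(M))\le CV(M).$$

So $\nu_c=\sup_{M\neq0}(H(M)-H(0))_+/V(M)$ is finite, and $\Delta>0$ exactly when $\nu<\nu_c$. If $H(M)>H(0)$, the same holds at a nearby positive definite matrix, where $V$ is finite. This gives the criterion for $\nu_c>0$. ∎

## Appendix C. The joint limit of depth and width

Here we prove Theorem 2. By passing to subsequences, we may assume that $\gamma$ has constant sign. We use Cramér's theorem (Dembo & Zeitouni, 1998) in the following form: for fixed $T$, the tuple $(U_1,\dots,U_T)$ satisfies a large deviation principle with speed $W$ and good rate $\sum J(U_t)$. The factor $\chi\to1$ does not affect this.

### C.1 One pair of inputs

Fix a pair, and write $R_\ell=R_{ij}(M_\ell)$ and $u_\ell=1/R_\ell$. The Wishart law is rotation invariant, so $R_\ell=\xi_\ell\psi(R_{\ell-1})$. Here the $\xi_\ell$ are independent, and each is $\chi/W$ times a chi-squared variable with $W$ degrees of freedom. By Eq. (4),

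$$R_\ell\le\xi_\ell R_{\ell-1},\qquad u_\ell\le(u_{\ell-1}+a)/\xi_\ell.\tag{5}$$

Define

$$\Lambda(s)=\log\mathbb E\xi^s=s\log(2\chi/W)+\log\Gamma(W/2+s)-\log\Gamma(W/2).$$

The standard expansions of the digamma and trigamma functions give, for $|s|\le W/4$,

$$\Lambda'(s)=-\gamma+\frac{2s}W+O\Big(\frac{1+s^2}{W^2}\Big),\qquad0<\Lambda''(s)\le\frac CW.\tag{6}$$

When $\gamma>0$, we set $s_*=\gamma W/2=o(W)$. Since $\gamma\ge c_0/W$,

$$\Lambda'(s_*)=O(\gamma^2),\qquad\Lambda(s_*)=-\tfrac14\gamma^2W(1+O(\gamma)).\tag{7}$$

### C.2 The upper bound

For fixed $T$ and $\epsilon'>0$, we claim that

$$\limsup W^{-1}\log\mathrm P(r(M_{L-T})\ge\epsilon')\le-\tau.\tag{8}$$

This is trivial if $\gamma<0$. If $\gamma>0$, Eq. (5) and Markov's inequality bound the probability by $P^2(r(M_0)/\epsilon')^{s_*}e^{(L-T)\Lambda(s_*)}$, and Eq. (7) gives the claim.

Let $F$ be closed. If $0\in F$ there is nothing to prove, so suppose that $r\ge\epsilon$ on $F$. Let $E_F$ be the set of tuples $(U_1,\dots,U_T)$ that lead from some $S_0\in\mathcal S$ into $F$. It is closed because $\mathcal S$ is compact, and the least cost on it is $\inf_FV_T$.

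Now $r(M_\ell)\le\|U_\ell\|\,r(M_{\ell-1})$, and the last $T$ Wishart matrices are independent of $M_{L-T}$. So for any $\kappa>1$,

$$\mathrm P(M_L\in F)\le T\,\mathrm P(\|U_1\|>\kappa)+\mathrm P\big(r(M_{L-T})\ge\epsilon\kappa^{-T}\big)\,\mathrm P\big((U_1,\dots,U_T)\in E_F\big).$$

The exponential rate of the first term tends to $-\infty$ as $\kappa\to\infty$. Eq. (8) and Cramér's theorem therefore give

$$\limsup W^{-1}\log\mathrm P(M_L\in F)\le-\tau-\inf_FV_T .$$

Letting $T\to\infty$ and using Lemma 5 completes the upper bound.

### C.3 Recovering from small distances

**Lemma 7.** *Let $T,m\ge1$ be integers and $0\le d\le T$. Start the chain (1) from any state with $\min R_{ij}\ge e^{-d}$, and put $c_m=1/(P^2(1+am))$. For large $N$,*

$$\log\mathrm P\big(\min R_{ij}(M_T)\ge c_m\big)\ge-CW\Big(T\gamma_+^2+\frac T{W^2}+\frac{d^2}T+\frac1m\Big)-2\log2,$$

*where $C$ depends only on $P$.*

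*Proof.* Define a measure $\mathrm Q$ by multiplying each $U_t$ by the scalar

$$g_t=\max(1,\chi^{-1})\,\frac W{W-2}\;e^{d/T}\Big(\frac{m+T-t+1}{m+T-t}\Big)^2 .$$

Then

$$\mathbb E_{\mathrm Q}\,\xi_t^{-1}\le e^{-d/T}\Big(\frac{m+T-t}{m+T-t+1}\Big)^2 .$$

Iterating Eq. (5), the products telescope and give

$$\mathbb E_{\mathrm Q}u_T\le1+a\sum_{p\ge1}\frac{m^2}{(m+p)^2}\le1+am .$$

By Markov's inequality and a union bound over pairs, the event $E$ in the lemma has $\mathrm Q(E)\ge\frac12$.

The numbers $\log g_t$ are bounded, and

$$0\le\log g_t\le\gamma_++\frac3W+\frac dT+\frac2{m+T-t}.$$

Hence

$$\mathrm{KL}(\mathrm Q\|\mathrm P)=Wn\sum_t\jmath(g_t)\le CW\Big(T\gamma_+^2+\frac T{W^2}+\frac{d^2}T+\frac1m\Big).$$

The result follows from the inequality $\mathrm{KL}(\mathrm Q\|\mathrm P)\ge\mathrm Q(E)\log(1/\mathrm P(E))-\log2$. ∎

### C.4 All pairs survive for the price of one

**Lemma 8.** *Suppose $\gamma>0$ and $0<\tau<\infty$. Fix $\epsilon\in(0,\frac14)$ and let $T=\lfloor\epsilon L\rfloor$. Then*

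$$\mathrm P\big(\min R_{ij}(M_{L-T})\ge e^{-2\gamma T}\big)\ge e^{-W(\tau+o(1))}.$$

*Proof.* Here $L\asymp\gamma^{-2}=O(W^2)$. Put $\beta=e^{-\gamma T/2}$, so that $\log(1/\beta)\asymp\sqrt L$ and $L=\beta^{-o(1)}$. We let the chain shrink until it is nearly linear, and then change the measure along one direction.

*Step 1: shrinking.* By Eq. (6), $\log\xi$ has mean $-\gamma+O(W^{-2})$ and variance $O(1/W)$. Let $\Sigma_t=\sum_{\ell\le t}\log\xi_\ell$. Kolmogorov's inequality gives $\max_{t\le T}|\Sigma_t+\gamma t|=o(\sqrt L)$ in probability. By Eq. (5),

$$R_T\le R_0e^{\Sigma_T},\qquad u_T\le(u_0+aT)\max_{t<T}e^{\Sigma_t-\Sigma_T}.$$

So with probability tending to one, all pairs satisfy $R_{ij}(M_T)=\beta^{2+o(1)}$. We condition on such an $M_T$.

*Step 2: linearising.* Let $L'=L-2T$. Let $Z_1,\dots,Z_{L'}$ be independent $n\times n$ matrices, each distributed as $U_1^{1/2}$ times an independent Haar orthogonal matrix.

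Put $B_0=M_T^{1/2}$. Given the polar decomposition $B_t=O_tM_{T+t}^{1/2}$, define

$$B_{t+1}=Z_{t+1}O_t\Phi(M_{T+t})^{1/2},\qquad M_{T+t+1}=B_{t+1}^TB_{t+1}.$$

This has the law of the chain (1). For positive semidefinite matrices, $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1). Together with Eq. (4), this gives $B_{t+1}=Z_{t+1}(B_t+E_t)$ with $\|E_t\|\le C\|B_t\|^2$. Writing $Z_{t:t'}=Z_t\cdots Z_{t'+1}$, we obtain

$$B_t=Z_{t:0}B_0+\sum_{t'<t}Z_{t:t'}E_{t'}.\tag{9}$$

*Step 3: tilting.* Let $\mathcal G$ be the event that

$$\|Z_{L':0}\|\ge\beta^{1/10},\qquad\text{and}\qquad\|Z_{t:t'}\|\le\beta^{-1/10}\ \text{ for all }0\le t'<t\le L'.$$

For a fixed unit vector $e$, the quantity $|Z_{t:t'}e|^2$ is a product of $t-t'$ independent copies of $\xi$. So we can define a measure $\mathrm Q$ with density $|Z_{L':0}e|^{2s_*}e^{-L'\Lambda(s_*)}$.

Under $\mathrm Q$, the variable $\log|Z_{L':0}e|^2$ has mean $L'\Lambda'(s_*)=O(1)$ and variance $O(L/W)$. It is therefore $o(\sqrt L)$ in probability, which gives the first condition in $\mathcal G$.

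For the second condition, bound the contribution of layers $t'+1,\dots,t$ to the density by their operator norm, and integrate out the other layers. For any $\theta>0$,

$$\begin{aligned}\mathrm Q(\|Z_{t:t'}\|>\beta^{-1/10})&\le\beta^{\theta/5}e^{-(t-t')\Lambda(s_*)}\,\mathbb E\|Z_{t:t'}\|^{2(s_*+\theta)}\\&\le\beta^{\theta/5}\,n^{s_*+\theta+1}\,e^{(t-t')(\Lambda(s_*+\theta)-\Lambda(s_*))}.\end{aligned}$$

The last step uses $\|Z\|^2\le n\max_i|Ze_i|^2$. Take $\theta=\kappa\gamma W$. By Eqs. (6) and (7), the logarithm of this bound is at most

$$-\gamma^2WL\,\big(\kappa\epsilon/10-C\kappa^2-o(1)\big).$$

For a small constant $\kappa$, this is at most $-cW$. There are $O(W^4)$ pairs $(t',t)$, so $\mathrm Q(\mathcal G)\to1$.

Since $s_*\sqrt L=O(W)$, the density is $e^{-L'\Lambda(s_*)+o(W)}$ with $\mathrm Q$-probability tending to one. Therefore

$$\mathrm P(\mathcal G)\ge e^{L'\Lambda(s_*)-o(W)}\ge e^{-W(\tau+o(1))}.$$

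*Step 4: the other pairs.* Both $\mathcal G$ and the law of $Z_1$ are invariant under $Z_1\mapsto Z_1O$ for orthogonal $O$. Conditionally on $\mathcal G$, a top right singular vector of $Z_{L':0}$ is therefore uniform on the sphere. So with conditional probability at least $\frac12$, all pairs satisfy

$$|Z_{L':0}B_0v_{ij}|\ge c\,\|Z_{L':0}\|\,|B_0v_{ij}|\ge\beta^{11/10+o(1)}.$$

On $\mathcal G$, induction in Eq. (9) gives $\|B_t\|\le2\beta^{-1/10}\|B_0\|$. Indeed, if this holds before time $t$, the sum in Eq. (9) has norm at most

$$CL\beta^{-3/10}\|B_0\|^2=\beta^{17/10+o(1)},$$

which closes the induction. This error is also negligible beside $\beta^{11/10+o(1)}$. Hence $R_{ij}(M_{L-T})\ge\beta^{11/5+o(1)}\ge\beta^4$ for all pairs. ∎

### C.5 The lower bound

We first treat $M=0$. By Jensen's inequality and Eq. (4), $x_\ell=\mathbb ER_\ell$ satisfies $1/x_\ell\ge(1/x_{\ell-1}+b)/\chi$. Thus

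$$1/x_L\ge b\sum_{p=1}^L\chi^{-p}\to\infty .$$

So $M_L\to0$ in probability, which gives the lower bound at zero.

At $M\ne0$, we may assume that $\tau$ and $V(M)$ are finite. We claim that for every $m\ge1$,

$$\liminf W^{-1}\log\mathrm P\big(\min R_{ij}(M_L)\ge c_m\big)\ge-\tau-C/m,\tag{10}$$

with $C$ depending only on $P$. There are three cases.

- **$\gamma>0$ and $\tau>0$.** Apply Lemma 8, followed by Lemma 7 with $d=2\gamma T$. The additional exponent is at most $C'\epsilon\tau+C/m$, with $C'$ independent of $\epsilon$. Let $\epsilon\to0$.
- **$\gamma>0$ and $\tau=0$.** Apply Lemma 7 from the inputs, with $T=L$ and constant $d$. Both $L\gamma^2$ and $L/W^2\le L\gamma^2/c_0^2$ tend to zero.
- **$\gamma<0$.** Let $\theta=\min(c_0,1)/2$. Eq. (6) gives $\Lambda(-\theta)\le-c/W$. Eq. (5) gives $\mathbb Eu_\ell^\theta\le e^{\Lambda(-\theta)}(\mathbb Eu_{\ell-1}^\theta+a^\theta)$, so $\mathbb Eu_\ell^\theta\le C'\min(L,W)$ for all $\ell\le L$. Put $T=\lfloor\min(L,W)/2\rfloor$. With probability at least $\frac12$, all distances at layer $L-T$ exceed $e^{-d}$, where $d=O(\log T)$. Now apply Lemma 7.

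Let $\mathcal O$ be an open neighbourhood of $M$, and let $\delta>0$ be small. The set

$$\mathcal C=\{S\in\mathcal S:\min R_{ij}(S)\ge\psi(c_m)\}$$

is compact. By Lemma 6, there is a fixed $T_1$ such that each $S\in\mathcal C$ has a $T_1$-step path into $\mathcal O$ with cost at most $V(M)+\delta$. By continuity, the endpoint stays in $\mathcal O$ when $S$ and the matrices $U_t$ vary in small neighbourhoods.

A finite subcover of $\mathcal C$ and Cramér's theorem now show that, uniformly over $S\in\mathcal C$, the chain started from $S$ lies in $\mathcal O$ after $T_1$ steps with probability at least $e^{-W(V(M)+\delta+o(1))}$.

The depths $L-T_1$ also satisfy (2), so Eq. (10) applies to them. The Markov property gives

$$\liminf W^{-1}\log\mathrm P(M_L\in\mathcal O)\ge-\tau-C/m-V(M)-\delta .$$

Letting $\delta\to0$ and $m\to\infty$ completes the lower bound. The rate function is good because $V$ is good and $\{M\ne0\}$ is open.

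### C.6 The posterior

The log-likelihood at gain $\chi$ converges uniformly to the bounded continuous function $H$. The posterior is therefore the prior reweighted by $e^{N(H(M_L)+o(1))}$, where $N=W/\nu$.

By Varadhan's lemma (Dembo & Zeitouni, 1998, Sec. 4.3), $N^{-1}$ times the log normaliser converges to the maximum of Eq. (3), which is $H(0)+(\Delta-\nu\tau)_+$. The same lemma shows that the posterior mass outside any open neighbourhood of the maximisers is exponentially small. ∎

## Appendix D. Neural collapse

Here we prove Theorem 4.

**Copying or discarding datapoints does not increase $V$.** Given a map $\pi:\{1,\dots,P'\}\to\{1,\dots,P\}$, let $M^\pi$ be the centred Gram matrix on $P'$ points with distances $R_{\pi(i)\pi(j)}(M)$. Then $M^\pi=A^TMA$ for a matrix $A$ depending only on $\pi$, and $\Phi(M^\pi)=\Phi(M)^\pi$.

Consider one step $M=S^{1/2}US^{1/2}$. Write $S^{1/2}A=O(S^\pi)^{1/2}$ with $O$ a partial isometry, and put $U'=O^TUO+I-O^TO$. Then

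$$M^\pi=(S^\pi)^{1/2}U'(S^\pi)^{1/2}.$$

Also $J(U')\le J(U)$, since $J(U')$ is the KL divergence between marginals on a subspace. Applying this at every step of a path gives $V(M^\pi)\le V(M)$.

**Equal labels merge.** Suppose $y_i=y_j$ and $R_{ij}(M)>0$. Let $\pi_1$ send $j$ to $i$, and let $\pi_2$ send $i$ to $j$, with all other indices fixed. Let $f_1,\dots,f_P$ be the noiseless top-layer GP outputs. Write $p(f)=\mathcal N(y_i;f,\sigma^2I)$, and let $h>0$ be the product of the likelihood terms of the other datapoints. By Cauchy–Schwarz,

$$e^{H(M)}=\mathbb E[h\,p(f_i)p(f_j)]<\big(\mathbb E[h\,p(f_i)^2]\;\mathbb E[h\,p(f_j)^2]\big)^{1/2}=e^{(H(M^{\pi_1})+H(M^{\pi_2}))/2}.$$

The inequality is strict because $(f_i,f_j)$ has a positive density, so $p(f_i)/p(f_j)$ is not almost surely constant. One of $M^{\pi_1}$ and $M^{\pi_2}$ thus has larger $H$ and no larger $V$. So $M$ is not a maximiser.

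**The value of $\Delta$.** Let $q$ be the number of outputs, let $K$ be the top-layer kernel matrix, and put $H_{\max}=-\frac{Pq}2\log(2\pi\sigma^2)$. Then

$$H(M)=H_{\max}-\tfrac12\operatorname{Tr}\big[Y^T(K+\sigma^2I)^{-1}Y\big]-\tfrac q2\log\det(I+K/\sigma^2)\le H_{\max}.\tag{11}$$

At $M=0$ we have $K=k(0)\mathbf1\mathbf1^T$, so

$$H(0)=H_{\max}-\frac1{2\sigma^2}\sum_i|y_i-\bar y|^2+O(\log P).$$

Now take one point for each possible label, with centred Gram matrix $I$, kernel matrix $K'\succ0$ and label matrix $Y'$. Let $\pi$ send each datapoint to the point with its label. Then $V(I^\pi)\le V(I)=O(1)$.

At $M=I^\pi$, the trace in Eq. (11) is at most $\operatorname{Tr}[Y'^TK'^{-1}Y']=O(1)$. The kernel matrix has bounded rank and norm $O(P)$, so the log determinant is $O(\log P)$. Therefore

$$\max(H-\nu V)=H_{\max}-O(\log P),$$

which gives the formula for $\Delta$.

At any maximiser, $H\ge H_{\max}-O(\log P)$, so the trace in Eq. (11) is $O(\log P)$. The training residual is $\sigma^2(K+\sigma^2I)^{-1}Y$, and its squared Frobenius norm is at most $\sigma^2$ times that trace. ∎
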